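\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\arma}{ARMA}
\DeclareMathOperator{\ma}{MA}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\title{Universality and Optimal Order of ARMA Filters\\
for High-Frequency Noise in Particle Tracking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Localization errors in particle tracking distort the mean squared displacement (MSD) at short lags while leaving its long-lag behavior intact. Ling et al.\ showed that an ARMA filter of the true trajectory reproduces such an MSD to any relative accuracy, uniformly over all lags, provided that the recorded and true increments have spectral densities with a continuous ratio. In this article we replace that hypothesis by a necessary and sufficient one, the inclusion of spectral supports, which is automatic for every purely non-deterministic model of the increments. We also bound the order of the filter. If the true MSD grows with exponent at least $\alpha$, and the relative distortion is below $\eps$ after lag $N$, then order $O(\eps^{-2/(2\alpha+1)}\log(N/\eps))$ gives accuracy $O(\eps)$. For subdiffusive and ordinary Brownian motion, both the exponent and the logarithm are optimal. When the distortion decays like $n^{-s}$ with $0<s<1+\alpha$, we determine the worst-case errors of ARMA and of moving-average filters up to constants. Autoregressive terms improve the rate exactly when $s<\alpha+\frac12$.
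\end{abstract}

\section{Introduction}

Passive microrheology infers the properties of a fluid from the thermal motion of probes suspended in it. For a trajectory $X=\{X_n\}$ with stationary increments, the basic summary is the mean squared displacement (MSD),
\[
  \psi_X(n)=E\bigl[(X_n-X_0)^2\bigr].
\]
In many biological fluids it is close to a power law $n^\alpha$ with $0<\alpha\le1$, for which the standard model is fractional Brownian motion (fBM).

The recorded positions $Y_n$ differ from $X_n$ because of motion blur, errors in locating the particle in an image, and vibration of the instrument. \citet{savin05} give a physical model for static and dynamic errors of this kind. \citet{ling19} instead call $Y$ a \emph{high-frequency noise model} for $X$ whenever
\begin{equation}\label{eq:hf}
  \lim_{n\to\infty}\psi_Y(n)/\psi_X(n)=1,
\end{equation}
and propose to describe all such noise by passing $X$ through an autoregressive/moving-average (ARMA) filter. Their main theorem supports this proposal when the ratio of two spectral densities is continuous. That condition does not follow from \eqref{eq:hf}, and it fails for a single sinusoidal vibration. Moreover, the theorem gives no bound on the number of filter parameters.

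In this article we address both points. We characterize the high-frequency noise models that ARMA filters can approximate, and find that for the usual models of particle dynamics there are no exceptions. We then bound the required order in terms of the two MSDs alone, and prove matching lower bounds for fBM.

Section~\ref{sec:existing} sets out the model and reviews earlier work. Section~\ref{sec:main} states our three theorems, Section~\ref{sec:examples} gives examples, and Section~\ref{sec:disc} discusses what remains open. The proofs are in the appendices.

\section{Existing Approximation Results}\label{sec:existing}

\subsection{ARMA Noise Models}

All processes are real, with mean-zero, second-order stationary increments $\Delta X_n=X_{n+1}-X_n$. The spectral measure $\mu_X$ is the finite measure on $[0,\pi]$ for which $\operatorname{cov}(\Delta X_0,\Delta X_k)=\int\cos k\omega\ud\mu_X$. Throughout we write
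\[
  x=x(\omega)=1-\cos\omega,\qquad K_n(\omega)=\frac{1-\cos n\omega}{1-\cos\omega},\qquad K_n(0)=n^2,
\]
so that $\psi_X(n)=\int K_n\ud\mu_X$.

Following \citet{ling19}, an \emph{$\arma(p,q)$ noise model} is a process $Y^\star$ whose increments are the stationary solution of
\[
  \Delta Y^\star_n=\sum_{i=1}^p\theta_i\Delta Y^\star_{n-i}+\sum_{j=0}^q\rho_j\Delta X_{n-j}.
\]
Here the real polynomials $\theta(z)=1-\sum_i\theta_iz^i$ and $\rho(z)=\sum_j\rho_jz^j$ have no zeros in $|z|\le1$, and $\rho(1)=\theta(1)$. The case $p=0$ is an $\ma(q)$ noise model. The \emph{gain} of the filter is $g(\omega)=|\rho(e^{i\omega})/\theta(e^{i\omega})|^2$. It satisfies $g(0)=1$ and $\mu_{Y^\star}=g\mu_X$. Accuracy is measured by
\[
  \err(Y^\star,Y)=\sup_{n\ge1}\left|\frac{\psi_{Y^\star}(n)}{\psi_Y(n)}-1\right|.
\]

\subsection{Approximation of a Continuous Spectral Ratio}

Theorem~2 of \citet{ling19} assumes \eqref{eq:hf}, and that $\Delta Y$ and $\Delta X$ have power spectral densities (PSDs) whose ratio is continuous. It concludes that $\err(Y^\star,Y)$ can be made arbitrarily small. The proof approximates the PSD ratio uniformly by a gain \citep[Section~4.4]{brockwell91}. Since uniform limits of gains are continuous, that argument cannot reach any other noise. We know of no later result that weakens the hypothesis or bounds the order for this problem.

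\subsection{Related Methods}

\citet{deligiannidis13} characterize regular variation of $\psi_X$ by the behavior of $\mu_X$ near the origin, without assuming a density. Error bounds for ARMA approximations of particular fractional models can be obtained by rational approximation \citep[e.g.,][]{furset26}, which relies on the analytic form of the target.

Our tools come from several places. Replacing a spectral measure by a few atoms with the same moments is familiar from kernel approximation \citep{dao17}. The additional factor $m^{-1/2}$ in our rate parallels the one found in $m$-term trigonometric approximation by \citet{devore95}. We obtain it by the partial coloring method \citep{spencer85}, in the form given by \citet{lovett15}, and with the reweighting scheme used by \citet{reis20}. Our moving-average bound is of Jackson type, in that it smooths by a positive kernel. Our lower bound combines Kronecker's observation that rational functions have Hankel matrices of finite rank with the Rudin--Shapiro polynomials \citep{rudin59}, which also appear in the study of low-rank approximation by \citet{malykhin20}.

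\section{Main Results}\label{sec:main}

\subsection{Characterization of Approximable Noise}

A filter cannot create power in a frequency band where its input has none. The first theorem says that this is the only obstruction.

\begin{theorem}\label{thm:char}
Suppose that $\psi_X(n)$ has a limit $\ell\in(0,\infty]$, and let $Y$ satisfy \eqref{eq:hf}. Then the following are equivalent.
\begin{enumerate}
\item[(i)] $\supp\mu_Y\subseteq\supp\mu_X$.
\item[(ii)] For every $\eps>0$, some ARMA noise model has $\err(Y^\star,Y)<\eps$.
\item[(iii)] For every $\eps>0$, some MA noise model has $\err(Y^\star,Y)<\eps$ and itself satisfies \eqref{eq:hf}.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:char} contains the proof. If $\Delta X\not\equiv0$ has a PSD, the Riemann--Lebesgue lemma gives $\psi_X(n)\to\int x^{-1}\ud\mu_X\in(0,\infty]$. A finite PSD ratio implies (i), so Theorem~\ref{thm:char} contains the theorem of \citet{ling19}. A nonzero purely non-deterministic process has a PSD which is positive almost everywhere, and this gives the following consequence.

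\begin{corollary}\label{cor:all}
If $\Delta X\not\equiv0$ is purely non-deterministic, then every $Y$ satisfying \eqref{eq:hf} can be approximated arbitrarily well by MA noise models.
\end{corollary}

\begin{remark}
The last clause of (iii) is automatic when $\ell=\infty$, but not for a confined particle. For instance, if $X$ is white noise and $Y_n^\star=(1-\rho)X_n+\rho X_{n-1}$, the ratio of the MSDs tends to $(1-\rho)^2+\rho^2$.
\end{remark}

\subsection{Order of the Filter}

For a quantitative statement, suppose that for some $0<\alpha\le2$ and $\Lambda\ge1$,
\begin{equation}\label{eq:growth}
  0<\psi_X(k)\le\Lambda\,(k/n)^\alpha\,\psi_X(n),\qquad
  \Lambda^{-1}\le\frac{\psi_Y(n)}{\psi_X(n)}\le\Lambda,\qquad 1\le k\le n.
\end{equation}
The first condition holds for fBM, and for any process whose MSD is within constant factors of $n^\alpha$. Given the first, the second follows from \eqref{eq:hf} for some $\Lambda$.

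\begin{theorem}\label{thm:order}
Assume \eqref{eq:growth} and $\supp\mu_Y\subseteq\supp\mu_X$. Let $0<\eps\le\frac12$ and $N\ge1$ be such that $|\psi_Y(n)/\psi_X(n)-1|\le\eps$ for all $n>N$. Then there is an $\arma(p,q)$ noise model with
\[
  \err(Y^\star,Y)\le C\eps,\qquad p+q\le C\,\eps^{-2/(2\alpha+1)}\log(N/\eps),
\]
where $C$ depends only on $\alpha$ and $\Lambda$.
\end{theorem}

Neither spectral measure needs to have a density, and the duration $N$ of the distortion enters only through its logarithm. The filter, constructed in Appendix~\ref{app:order}, has a gain made of one low-pass term and $O(\eps^{-2/(2\alpha+1)})$ resonances in each octave of frequency.

\subsection{Optimal Rates for Fractional Brownian Motion}

Now let $X$ be fBM, scaled so that $\psi_X(n)=n^\alpha$. For $s,L>0$, let $\mathcal Y(s,L)$ be the class of all $Y$ with
\[
  \bigl|\log\{\psi_Y(n)/n^\alpha\}\bigr|\le Ln^{-s},\qquad n\ge1.
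\]
This bounds the gap between the two curves on the customary log-log plot of the MSD. The worst-case error with $m$ parameters is
\[
  \mathcal E_{\arma}(m)=\sup_{Y\in\mathcal Y(s,L)}\ \inf_{Y^\star:\ p+q\le m}\err(Y^\star,Y),
\]
and $\mathcal E_{\ma}(m)$ is defined in the same way with $p=0$. We write $\lesssim$ and $\asymp$ for one- and two-sided bounds up to constant factors.

\begin{theorem}\label{thm:rates}
Let $0<\alpha\le1$, $0<s<1+\alpha$ and $L>0$. For $m\ge2$, with constants depending only on $(\alpha,s,L)$,
\[
  \mathcal E_{\ma}(m)\asymp m^{-s},\qquad
  \mathcal E_{\arma}(m)\asymp
  \begin{cases}
    \left(\dfrac{\log m}{m}\right)^{\alpha+1/2}, & s<\alpha+\frac12,\\[2ex]
    m^{-s}, & s\ge\alpha+\frac12.
  \end{cases}
\]
The lower bounds remain true if $Y$ is required to have a continuous PSD ratio with values in $[\frac12,\frac32]$.
\end{theorem}

This is proved in Appendix~\ref{app:rates}. Thus, for $0<\alpha\le1$, neither the power of $\eps$ nor the logarithm in Theorem~\ref{thm:order} can be improved, even under the hypothesis of \citet{ling19}.

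\section{Examples}\label{sec:examples}

\subsection{Static Noise and Vibration}

Let $X$ be fBM with $\alpha\le1$, and let $Y_n=X_n+\zeta_n$, where $\zeta$ is any finite-variance stationary process independent of $X$. Then $\psi_Y-\psi_X$ is nonnegative and bounded, so $Y\in\mathcal Y(\alpha,L)$ for some $L$. Whatever the spectrum of $\zeta$, an ARMA filter with $m$ parameters achieves error $O((\log m/m)^{\alpha+1/2})$. This covers band-limited noise, for which the PSD ratio can jump. It also covers a vibration $\zeta_n=A\cos(\omega_0n+U)$ with uniform phase $U$, for which $\Delta Y$ has no PSD.

\subsection{An Oscillating MSD}

The existence of $\ell$ cannot simply be dropped from Theorem~\ref{thm:char}. Let $\nu_1,\nu_2$ be the uniform distributions on disjoint closed intervals $I_1,I_2\subset(0,\pi)$, and let $\nu_0$ be a discrete distribution with support $I_2$. Set $\mu_X=x\cdot(\nu_0+\nu_1)$ and $\mu_Y=x\cdot(\nu_0+\nu_2)$. Then (i) holds. So does \eqref{eq:hf}, because $\psi_Y-\psi_X\to0$ and $\liminf\psi_X\ge1$.

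By simultaneous Diophantine approximation, there are $n_k\to\infty$ with $\cos n_k\omega\to1$ at every atom of $\nu_0$. Along this sequence $\psi_Y\to1$ and $\psi_{Y^\star}\to\int g\ud\nu_1$, so $\err(Y^\star,Y)\ge|\int g\ud\nu_1-1|$. On the other hand, $\err(Y^\star,Y)\to0$ would force $g\mu_X\to\mu_Y$ weakly (see Appendix~\ref{app:char}), and hence $\int g\ud\nu_1\to0$. Therefore (ii) fails.

\section{Discussion}\label{sec:disc}

For purely non-deterministic dynamics, the definition \eqref{eq:hf} is by itself enough for ARMA filters to reproduce the recorded MSD. Theorem~\ref{thm:rates} also shows when autoregressive terms are useful in the worst case. As the distortion becomes more persistent, the moving-average exponent falls to zero, while the ARMA exponent stays at $\alpha+\frac12$. This agrees qualitatively with the simulations of transient subdiffusion in \citet{ling19}, where $\arma(1,1)$ copes with long transients better than $\ma(2)$.

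Our results concern approximation of the MSD. They do not imply that the laws of $Y$ and $Y^\star$ are close, and they give no rate for estimating $\alpha$. The filters of Theorem~\ref{thm:order} may have poles very near the unit circle, and the cost of a prescribed stability margin is not known to us. We have also not determined the exact rates for $\alpha>1$ or for $s\ge1+\alpha$.

\appendix

\section{Spectral Calculations}\label{app:basic}

\subsection{Notation and Basic Identities}

MSDs are extended evenly to $\mathbb Z$, and functions on $[0,\pi]$ evenly to the circle. The Fourier coefficients of a function $g$ are $\hat g(k)$, and the transform of a sequence $f$ is $\tilde f(\omega)=\sum_kf(k)e^{ik\omega}$. The unit sequence at the origin is $\delta_0$. For a function $g$ and a finite measure $\tau$, put
\[
  \psi_g(n)=\int K_ng\ud\mu_X,\qquad \Psi_\tau(n)=\int(1-\cos n\omega)\ud\tau.
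\]
Let $\nabla_nf(k)=\frac12\{f(k+n)+f(k-n)\}-f(k)$. Since $K_n\cos k\omega=\frac12(K_{k+n}+K_{k-n})-K_k$, any spectral measure $\mu$ with MSD $\psi$ satisfies
\begin{equation}\label{eq:basic}
  \int K_n\cos k\omega\ud\mu=\nabla_n\psi(k).
\end{equation}
Dominated convergence gives $\mu(\{0\})=\lim\psi(n)/n^2$. By Minkowski's inequality $\sqrt\psi$ is subadditive, so a zero of $\psi$ recurs at all its multiples. Hence $\inf_{n\ge1}\psi(n)>0$ whenever $\psi$ has a limit in $(0,\infty]$.

Suppose that $g=P_1(x)/P_2(x)$ and $g(0)=1$, where $P_1,P_2$ are polynomials of degrees at most $q,p$ which are positive on $[0,2]$. Then $g$ is the gain of an $\arma(p,q)$ noise model. Indeed, the Fej\'er--Riesz theorem writes each $P_i(x)$ as the squared modulus of a real polynomial in $e^{i\omega}$ of the same degree, with no zeros in the closed unit disk. A common scaling gives $\theta(0)=1$, and a choice of sign gives $\rho(1)=\theta(1)$.

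\subsection{Resonances}

\begin{lemma}\label{lem:res}
Let $\tau$ be a finite measure carried by $\supp\mu_X$. There are continuous $h_k\ge0$ such that $h_k\mu_X$ has the same mass as $\tau$ and converges weakly to $\tau$. If $\tau$ consists of $R$ atoms, each $h_k$ can be taken of the form
\begin{equation}\label{eq:res}
  \sum_{i=1}^R\frac{c_i}{(x-\xi_i)^2+\eta^2},\qquad c_i\ge0,\quad\eta>0.
\end{equation}
If $\psi_X(n)\to\infty$, then also $\sup_{n\ge1}|\Psi_{h_k\mu_X}(n)-\Psi_\tau(n)|/\psi_X(n)\to0$.
\end{lemma}

\begin{proof}
Let $I$ be a closed interval with $\mu_X(I)>0$. Bisect it repeatedly, each time keeping a closed half with at least half the mass. The intervals shrink to a point $\omega_1\in I$ with $\mu_X([\omega_1-\eta,\omega_1+\eta])\ge c\eta$ for some $c>0$ and all small $\eta$. With $\xi=x(\omega_1)$, this gives
\[
  \int\frac{\ud\mu_X}{(x-\xi)^2+\eta^2}\ge\frac c{2\eta}.
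\]
Outside any neighborhood of $\omega_1$, the integrand is bounded uniformly in $\eta$. After normalization, these measures therefore converge to the unit mass at $\omega_1$. Such points $\omega_1$ are dense in $\supp\mu_X$, which proves the claim for $R$ atoms. A general $\tau$ is a weak limit of finitely supported measures of the same mass on $\supp\mu_X$. For the last assertion, the numerator is uniformly bounded and tends to zero for each $n$.
\end{proof}

\subsection{Separating Low and High Frequencies}

For $T\ge1$, let $g_T=1/(1+T^2x)$, and let $\tau_T$ be the restriction of $T^2g_T\mu_Y$ to $(0,\pi]$. We shall use functions $g=g_T+xh$ with $h\ge0$. Since $1-g_T=xT^2g_T$ and $xK_n=1-\cos n\omega$, they satisfy
\begin{equation}\label{eq:split}
  \psi_g-\psi_Y=\Psi_{h\mu_X}-\Psi_{\tau_T}-E_T,\qquad E_T(n)=\int K_ng_T\ud(\mu_Y-\mu_X).
\end{equation}

\section{Proof of Theorem~\ref{thm:char}}\label{app:char}

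Clearly (iii) implies (ii). Under (ii), there are gains along which $\psi_g(n)\to\psi_Y(n)$ for every $n$. By \eqref{eq:basic} with $n=1$, all cosine coefficients of $g\mu_X$ converge to those of $\mu_Y$. Thus $g\mu_X\to\mu_Y$ weakly, and (i) follows.

Now assume (i). Both MSDs are bounded away from zero on $n\ge1$, and their ratio is bounded above and below. Let $\mathcal G$ be the convex set of strictly positive functions $g=1+xu$, where $u$ is continuous on $[0,\pi]$ and, if $\ell<\infty$, satisfies $\int u\ud\mu_X=0$.

\emph{Step 1: every $g\in\mathcal G$ has $\psi_g/\psi_X\to1$.} The difference $\psi_g(n)-\psi_X(n)=\int(1-\cos n\omega)u\ud\mu_X$ is bounded, which suffices if $\ell=\infty$. If $\ell<\infty$, then $\int\cos n\omega\ud\mu_X=\nabla_1\psi_X(n)\to0$. Hence $\int u\cos n\omega\ud\mu_X\to0$ for cosine polynomials $u$, and by uniform approximation for continuous $u$. The difference therefore tends to $\int u\ud\mu_X=0$.

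\emph{Step 2: bounded pointwise approximation.} For $T=1,2,\ldots$ we choose $h_T\ge0$ such that
\[
  G_T=g_T+xh_T=1+x(h_T-T^2g_T)
\]
belongs to $\mathcal G$, and such that the sequences $e_T=\psi_{G_T}/\psi_Y-1$ are uniformly bounded and tend to zero at each $n\ge1$. In \eqref{eq:split} we have $|E_T|\le\psi_X+\psi_Y$. Also, as $T\to\infty$,
\[
  E_T(n)\to n^2\{\mu_Y(\{0\})-\mu_X(\{0\})\}=0,
\]
where the two atoms are equal by \eqref{eq:hf}. It remains to control $\Psi_{h_T\mu_X}-\Psi_{\tau_T}$. By (i), Lemma~\ref{lem:res} applies to $\tau_T$.

If $\ell=\infty$, choose $h_T$ with $|\Psi_{h_T\mu_X}-\Psi_{\tau_T}|\le\psi_X/T$.

If $\ell<\infty$, neither spectral measure has an atom at zero. On $(0,\pi]$, the Ces\`aro means of $K_n$ tend to $1/x$ and are at most $2/x$. Fatou's lemma, followed by dominated convergence, gives $\int x^{-1}\ud\mu_X=\int x^{-1}\ud\mu_Y=\ell$. Thus both $\int T^2g_T\ud\mu_X$ and the mass of $\tau_T$ increase to $\ell$. Take $h$ from Lemma~\ref{lem:res} with $|\Psi_{h\mu_X}(n)-\Psi_{\tau_T}(n)|\le1/T$ for $n\le T$. Let $h_T$ be the multiple of $h$ for which $\int h_T\ud\mu_X=\int T^2g_T\ud\mu_X$, so that $G_T\in\mathcal G$. The multiplier tends to one, and both $\Psi_{h_T\mu_X}$ and $\Psi_{\tau_T}$ are at most $2\ell$. This gives the required properties.

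\emph{Step 3: uniform approximation.} By Step 1 and \eqref{eq:hf}, each $e_T$ lies in the Banach space $c_0$ of null sequences. Its dual is $\ell^1$, so Step 2 shows that $e_T\to0$ weakly. By Mazur's lemma, some finite convex combination of the $e_T$ has supremum norm below $\eps$. The same combination $g=1+xu$ of the $G_T$ lies in $\mathcal G$ and has $\sup_n|\psi_g(n)/\psi_Y(n)-1|<\eps$.

Finally, approximate $u$ uniformly by a polynomial in $x$. If $\ell<\infty$, subtract a small constant to restore $\int u\ud\mu_X=0$. This yields a polynomial $g^\star\in\mathcal G$ with $\|g^\star/g-1\|_\infty$ as small as we wish, and $|\psi_{g^\star}/\psi_g-1|\le\|g^\star/g-1\|_\infty$. The MA noise model with gain $g^\star$ proves (iii). \qed

\section{Proof of Theorem~\ref{thm:order}}\label{app:order}

\subsection{Reduction to a Few Atoms}

We use the following form of Theorem~4 of \citet{lovett15}. Let $v_1,v_2,\ldots\in\mathbb R^n$ and $c_1,c_2,\ldots\ge0$ satisfy $\sum_j\exp(-c_j^2/16)\le n/16$. Then there is $y\in[-1,1]^n$, with $|y_i|=1$ for at least $n/2$ indices, such that $|\langle y,v_j\rangle|\le c_j\|v_j\|_2$ for all $j$. The cited statement has finitely many vectors and $|y_i|\ge1-\delta$ for arbitrarily small $\delta>0$. The form above follows by compactness of the cube.

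\begin{lemma}\label{lem:sparse}
Let $\sigma$ be a probability measure on $[0,\pi]$, and let $B\ge1$ be an integer. There is a probability measure $\sigma'$, carried by at most $352B$ points of $\supp\sigma$, such that $F(t)=\int\cos(tu)\ud(\sigma'-\sigma)(u)$ satisfies
\begin{align}
  |F(t)|&\le2\{t/(2B)\}^{20B}, && 0\le t\le B,\label{eq:small}\\
  |F(t)|&\le CB^{-1/2}\sqrt{\log(2+t/B)}, && t\ge0,\label{eq:large}
\end{align}
with an absolute constant $C$.
\end{lemma}

\begin{proof}
For $k\ge1$, put $c_k=\{32\log(1+k/B)\}^{1/2}$, so that $\sum_k\exp(-c_k^2/16)\le B$. By Carath\'eodory's theorem, some finitely supported probability measure on $\supp\sigma$ agrees with $\sigma$ on the functions $u^{2i}$, $0\le i<10B$, and on the finitely many functions $\cos(ku/2)$ with $c_k<2\sqrt B$. Its error on every $\cos(ku/2)$ is then at most $c_k/\sqrt B$. We start from this measure and remove atoms.

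Suppose that the current measure has $n>352B$ atoms $u_l$, with weights $p_l$. The number $n'$ of atoms with $p_l\le2/n$ is at least $n/2$. On these atoms, apply the partial coloring theorem to the vectors $(p_lu_l^{2i})_l$, $0\le i<10B$, with threshold zero, and to the vectors $(p_l\cos(ku_l/2))_l$ with thresholds $c_k$. This is allowed because $10B+B\le n'/16$. After changing the sign of $y$ if necessary, at least $n/8$ of its coordinates equal $-1$.

Replace $p_l$ by $p_l(1+y_l)$ on these $n'$ atoms. The weights remain nonnegative, the chosen moments (including the mass) are unchanged, and at most $7n/8$ atoms remain. The integral of $\cos(ku/2)$ changes by at most $2c_k/\sqrt n$. Repeat until at most $352B$ atoms are left. The changes are bounded by a geometric series, so the final measure has $|F(k/2)|\lesssim c_k/\sqrt B$.

Since the moments agree, Taylor's theorem gives $|F(t)|\le2(\pi t)^{20B}/(20B)!$. This implies \eqref{eq:small}, because $j!\ge(j/e)^j$ and $e\pi<10$.

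For \eqref{eq:large}, take a smooth even $\chi$, compactly supported in $(-2\pi,2\pi)$ and equal to one on $[-\pi,\pi]$. Let $S(t)=(4\pi)^{-1}\int\chi(u)e^{itu}\ud u$, a real Schwartz function. Expanding $\chi(u)e^{itu}$ in a Fourier series on $[-2\pi,2\pi]$ and taking real parts, we find
\[
  F(t)=\sum_{k\in\mathbb Z}S(t-k/2)F(k/2).
\]
The bound now follows from $\log(1+|k|/B)\le\log(1+2t/B)+\log(1+2|t-k/2|)$.
\end{proof}

\subsection{Construction of the Filter}

Constants here depend only on $\alpha$ and $\Lambda$. Scale both processes so that $\psi_X(1)=1$. Then $n^\alpha/\Lambda\le\psi_X(n)\le n^2$. Dividing $|k|$ by $n$ with remainder, and using \eqref{eq:growth} with the subadditivity of $\sqrt{\psi_X}$, we get
\begin{equation}\label{eq:upper}
  \psi_X(k)\lesssim(1+k^2/n^2)\,\psi_X(n),\qquad k\in\mathbb Z,\ n\ge1.
\end{equation}
Let $T=2^J$ be the least power of two with $T\ge N^3/\eps$, and let $B=\lceil\eps^{-2/(2\alpha+1)}\rceil$.

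\emph{Step 1: the low-frequency error.} The Fourier coefficients of $g_T$ are
\[
  \kappa(k)=(1+2T^2)^{-1/2}e^{-b|k|},\qquad\cosh b=1+T^{-2},\quad b>0.
\]
They form a symmetric probability distribution with variance $-g_T''(0)=T^2$, and $\kappa\le1/T$. We claim that
\begin{equation}\label{eq:kappa}
  \sum_k(1+k^2/n^2)\,|\nabla_n\kappa(k)|\le5.
\end{equation}
Clearly $\sum_k|\nabla_n\kappa(k)|\le2$. If $n\ge T$, the triangle inequality gives $\sum_kk^2|\nabla_n\kappa(k)|\le n^2+2T^2\le3n^2$. If $n<T$, we use $\nabla_n\kappa=T^{-2}\hat K_n*(\kappa-\delta_0)$, which follows from $1-g_T=xT^2g_T$. As $\hat K_n(k)=(n-|k|)_+$, the same sum is at most $T^{-2}(2n^4+n^2T^2)\le3n^2$. This proves \eqref{eq:kappa}.

Put $d=\psi_Y-\psi_X$. By \eqref{eq:basic},
\[
  E_T(n)=\sum_k\kappa(k)\nabla_nd(k)=\sum_kd(k)\nabla_n\kappa(k).
\]
We have $|d(k)|\le\Lambda N^2$ for $|k|\le N$, and $|d(k)|\le\eps\psi_X(k)$ otherwise. Hence \eqref{eq:upper} and \eqref{eq:kappa} give
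\[
  |E_T(n)|\lesssim N^3/T+\eps\psi_X(n)\lesssim\eps\psi_X(n).
\]

\emph{Step 2: the remaining frequencies.} Divide $(0,\pi]$ into the bands $I_j=(\pi2^{-j-1},\pi2^{-j}]$, $0\le j<J$, and $I_J=(0,\pi/T]$. On $I_j$ with $j<J$, we have $T^2g_T\le1/x\le K_{2^j}$. On $I_J$, we have $T^2g_T\le T^2\le\frac{\pi^2}4K_T$. Thus
\[
  M_j:=\tau_T(I_j)\lesssim\psi_Y(2^j)\lesssim\psi_X(2^j),\qquad0\le j\le J.
\]
For each band of positive mass, apply Lemma~\ref{lem:sparse} to the normalized restriction of $\tau_T$, in the variable $u=2^j\omega$. Restoring the masses and summing gives a measure $\tau'$ on $R\le352B(J+1)$ points of $\supp\mu_X$, with
\[
  |\Psi_{\tau'}(n)-\Psi_{\tau_T}(n)|\le\sum_jM_j|F_j(t_j)|,\qquad t_j=n2^{-j}.
\]
If $t_j>B$, then $M_j\lesssim t_j^{-\alpha}\psi_X(n)$ by \eqref{eq:growth}. By \eqref{eq:large}, these terms contribute at most a constant times
\[
  \psi_X(n)B^{-1/2}\sum_{t_j>B}t_j^{-\alpha}\sqrt{\log(2+t_j/B)}\lesssim B^{-\alpha-1/2}\psi_X(n).
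\]
If $t_j\le B$, then \eqref{eq:upper} and \eqref{eq:small} give
\[
  M_j|F_j(t_j)|\lesssim\psi_X(n)(1+t_j^{-2})\,2^{-20B}(t_j/B)^3\lesssim\psi_X(n)\,2^{-20B}\,t_j/B,
\]
and these terms sum to $O(2^{-20B}\psi_X(n))$. Altogether, $|\Psi_{\tau'}-\Psi_{\tau_T}|\lesssim\eps\psi_X$.

\emph{Step 3: the gain.} Lemma~\ref{lem:res} supplies $h$ of the form \eqref{eq:res} with $|\Psi_{h\mu_X}-\Psi_{\tau'}|\le\eps\psi_X$. By \eqref{eq:split}, the function $g=g_T+xh$ satisfies $|\psi_g-\psi_Y|\lesssim\eps\psi_X\lesssim\eps\psi_Y$. It has $g(0)=1$, and is a ratio of polynomials in $x$ of degrees at most $2R$ and $2R+1$, both positive on $[0,2]$. It is therefore the gain of a noise model with $p+q\le4R+1\lesssim B\log(N/\eps)$. \qed

\section{Proof of Theorem~\ref{thm:rates}}\label{app:rates}

Constants in this appendix depend only on $(\alpha,s,L)$.

\subsection{Recovering the Gain from the MSD}

By scaling, $|t|^\alpha$ is a constant multiple of $\int_{\mathbb R}(1-\cos t\omega)|\omega|^{-1-\alpha}\ud\omega$. Periodizing gives
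\[
  \mu_X(\mathrm d\omega)=\frac{x(\omega)}{\pi v(\omega)}\ud\omega,\qquad\frac1{v(\omega)}=c_\alpha\sum_{l\in\mathbb Z}|\omega+2\pi l|^{-1-\alpha},
\]
where $c_\alpha>0$ and $v(0)=0$. Thus $v(\omega)\asymp|\omega|^{1+\alpha}$ on $[-\pi,\pi]$. The sequence $a=\hat v$ is even, and it satisfies
\begin{equation}\label{eq:a}
  |a(j)|\lesssim|j|^{-2-\alpha}\quad(j\ne0),\qquad\sum_{|j|\le M}j^2|a(j)|\lesssim M^{1-\alpha}\quad(M\ge1).
\end{equation}
For $\alpha=1$ this is immediate, since $v$ is a multiple of $x$. For $\alpha<1$, the function $v$ is smooth on the circle away from zero. On $[-\pi,\pi]$ it equals $c_\alpha^{-1}|\omega|^{1+\alpha}/(1+|\omega|^{1+\alpha}w(\omega))$ with $w$ smooth and positive, so $|v^{(i)}(\omega)|\lesssim|\omega|^{1+\alpha-i}$ for $i\le3$. Split $v$ by a smooth cutoff at scale $1/|j|$. Bounding the inner part directly, and integrating the outer part by parts three times, gives the first estimate in \eqref{eq:a}. The second follows by summation.

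Since $\sum_ja(j)=v(0)=0$, we have $a*f=\sum_ja(j)\nabla_jf$ whenever $|f(k)|\lesssim1+|k|^\alpha$. Let $\mu$ be any spectral measure with MSD $\psi(n)=O(n^\alpha)$, so that $\mu(\{0\})=0$. On $(0,\pi]$ we have $\sum_ja(j)K_j=-v/x$. Since $\sum_j|a(j)|\psi(j)<\infty$, the measure $(v/x)\mu$ is finite, and \eqref{eq:basic} with Fubini's theorem gives
\begin{equation}\label{eq:invert}
  -(a*\psi)(k)=\int\frac vx\cos k\omega\ud\mu.
\end{equation}
In particular, $-a*\psi$ is a positive definite sequence. Taking $\mu=g\mu_X$ shows that $-a*\psi_g=\hat g$ for every gain $g$, and that $-a*\psi_X=\delta_0$.

\subsection{Upper Bounds}

\begin{lemma}\label{lem:ma}
For every $Y\in\mathcal Y(s,L)$ and $q\ge1$, some $\ma(q)$ noise model has $\err(Y^\star,Y)\lesssim q^{-s}$.
\end{lemma}

\begin{proof}
The sequence $d=\psi_Y-\psi_X$ has $d(0)=0$ and $|d(k)|\lesssim|k|^{\alpha-s}$. As $s<1+\alpha$,
\begin{equation}\label{eq:dsum}
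  \sum_{|k|\le M}|d(k)|\lesssim M^{1+\alpha-s}.
\end{equation}
Fix a smooth, even, positive definite function $\varphi$ supported in $[-1,1]$ with $\varphi(0)=1$, and put $\phi(k)=\varphi(k/q)$. Define a cosine polynomial $G$ by
\[
  \hat G=-\phi\cdot(a*\psi_Y)=\delta_0-\phi\cdot(a*d).
\]
It has degree at most $q$. It is nonnegative because $\hat G$ is a product of positive definite sequences.

Fix $n\ge1$ and let $t=\nabla_n\psi_X$. By \eqref{eq:basic}, $|t(k)|\le n^\alpha$. Differentiating $\frac12\{(k+n)^\alpha+|k-n|^\alpha\}-k^\alpha$ shows that $t$ is nonincreasing on $[0,n]$ and, by convexity of $k^{\alpha-1}$, nondecreasing on $[n,\infty)$. Its total variation on $\mathbb Z$ is thus at most $8n^\alpha$, and
\begin{equation}\label{eq:tv}
  \sum_k|t(k+j)-t(k)|\le8|j|n^\alpha.
\end{equation}
Again by \eqref{eq:basic}, $\psi_G(n)=\sum_k\hat G(k)t(k)=n^\alpha-\sum_kd(k)\{a*(\phi t)\}(k)$. Since $\sum_ja(j)=0$,
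\begin{multline*}
  \{a*(\phi t)\}(k)=\phi(k)(a*t)(k)+t(k)(a*\phi)(k)\\
  +\sum_ja(j)\{\phi(k+j)-\phi(k)\}\{t(k+j)-t(k)\}.
\end{multline*}
Using $a*t=-\nabla_n\delta_0$, we obtain
\begin{equation}\label{eq:three}
  \psi_G(n)-\psi_Y(n)=\{\phi(n)-1\}d(n)-\sum_kd(k)t(k)(a*\phi)(k)-\sum_ja(j)W_j,
\end{equation}
where $W_j=\sum_kd(k)\{\phi(k+j)-\phi(k)\}\{t(k+j)-t(k)\}$. We show that each of the three terms is $O(n^\alpha q^{-s})$.

For the first, $|\phi(n)-1|\lesssim\min(1,n^2/q^2)\le(n/q)^s$.

For the second, \eqref{eq:a} gives $|(a*\phi)(k)|\lesssim\sum_j|a(j)|\min(1,j^2/q^2)\lesssim q^{-1-\alpha}$ for all $k$. It also gives $|(a*\phi)(k)|\lesssim q|k|^{-2-\alpha}$ for $|k|>2q$. With \eqref{eq:dsum}, these imply $\sum_k|d(k)(a*\phi)(k)|\lesssim q^{-s}$.

For the third, suppose first that $1\le|j|\le q$. Only $|k|\le2q$ contributes to $W_j$, and $|\phi(k+j)-\phi(k)|\lesssim|j|(|k|+|j|)/q^2$ because $\varphi'(0)=0$. By \eqref{eq:dsum}, the terms with $|k|\le|j|$ sum to $O(n^\alpha j^2q^{\alpha-s-1})$. For $|j|<|k|\le2q$ we have
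\[
  |d(k)|\,|\phi(k+j)-\phi(k)|\lesssim|j|\,|k|^{1+\alpha-s}q^{-2}\lesssim|j|\,q^{\alpha-s-1},
\]
so \eqref{eq:tv} gives the same bound for these terms. If instead $|j|>q$, only $|k|\le2|j|$ contributes, and $|W_j|\lesssim n^\alpha|j|^{1+\alpha-s}$. Hence, by \eqref{eq:a},
\[
  \sum_j|a(j)W_j|\lesssim n^\alpha\Bigl(q^{1-\alpha}q^{\alpha-s-1}+\sum_{j>q}j^{-1-s}\Bigr)\lesssim n^\alpha q^{-s}.
\]

It remains to normalize $G$. Since $(G-G(0))/x$ is bounded, $\psi_G(n)/n^\alpha\to G(0)$. Letting $n\to\infty$ in the bound for \eqref{eq:three} gives $|G(0)-1|\lesssim q^{-s}$. For large $q$, the gain $(G+q^{-s})/(G(0)+q^{-s})$ therefore has error $O(q^{-s})$, as $\psi_Y\asymp\psi_X$. For bounded $q$, the gain $1$ suffices.
\end{proof}

Thus $\mathcal E_{\arma}(m)\le\mathcal E_{\ma}(m)\lesssim m^{-s}$. Moreover, Theorem~\ref{thm:order} applies throughout $\mathcal Y(s,L)$, with $\Lambda=e^L$ and $N\asymp\eps^{-1/s}$. Taking $\eps$ to be a large constant times $(\log m/m)^{\alpha+1/2}$ makes the order at most $m$ for large $m$. Hence $\mathcal E_{\arma}(m)\lesssim(\log m/m)^{\alpha+1/2}$.

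\subsection{Lower Bounds}

The next lemma constructs a noise model that requires a number of parameters proportional to $B$ at each of $J$ time scales.

\begin{lemma}\label{lem:lower}
There are constants $c_0,C_0>0$ with the following property. Let $B\ge1$ be a power of two, let $\mathcal S\subset\{1,2,4,\ldots\}$ have $J\ge1$ elements, the largest being $H$, and put
\[
  \delta=c_0\min\{B^{-\alpha-1/2},(BH)^{-s}\}.
\]
There is $Y\in\mathcal Y(s,L)$, with a continuous PSD ratio taking values in $[\frac12,\frac32]$, such that $\err(Y^\star,Y)\gtrsim\delta$ for
\begin{enumerate}
\item[(a)] every $\arma(p,q)$ noise model with $p+q\le JB/C_0$;
\item[(b)] every $\ma(q)$ noise model with $q<\min\mathcal S$.
\end{enumerate}
\end{lemma}

\begin{proof}
Implied constants in this proof do not depend on $c_0$ or $C_0$.

\emph{Step 1: a matrix that records the order.} For $\lambda\in\mathcal S$, let $u_\lambda$ be the convolution of the uniform distribution on $\{0,\ldots,\lambda-1\}$ with itself. Then $u_\lambda\le1/\lambda$, $|\tilde u_\lambda|=K_\lambda/\lambda^2$, and $\|\nabla_1u_\lambda\|_1=2/\lambda^2$. Since $\nabla_ju_\lambda=\hat K_j*\nabla_1u_\lambda$, we have $\|\nabla_ju_\lambda\|_1\le2\min(1,j^2/\lambda^2)$. For $0\le b<B$, the translate $u_{\lambda,b}(k)=u_\lambda(k-(B+b)\lambda)$ is supported in $[B\lambda,3B\lambda]$.

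For even sequences $f$ with $f(0)=0$, let $\|f\|=\sup_{k\ge1}|f(k)|/k^\alpha$. When this is finite, define the $JB\times JB$ matrix
\[
  A(f)_{(\lambda,b),(\lambda',b')}=\sqrt{\lambda\lambda'}\sum_{k,l\ge1}u_{\lambda,b}(k)\,u_{\lambda',b'}(l)\,(a*f)(k+l).
\]
Suppose that $\lambda'\le\lambda$, and let $z=u_{\lambda,b}*u_{\lambda',b'}$. The double sum equals $\sum_ja(j)\sum_kf(k)\nabla_jz(k)$. Here $\nabla_jz$ is supported in $|k|\le6B\lambda+|j|$, and $\|\nabla_jz\|_1\le\|\nabla_ju_\lambda\|_1$. By \eqref{eq:a}, the double sum is bounded by a constant times
\[
  \|f\|\sum_j|a(j)|\min(1,j^2/\lambda^2)\{(B\lambda)^\alpha+|j|^\alpha\}\lesssim\|f\|B^\alpha/\lambda.
\]
The entry is thus $O(\|f\|B^\alpha\sqrt{\lambda'/\lambda})$. Because the scales are distinct powers of two, the Frobenius norm satisfies
\begin{equation}\label{eq:frob}
  \|A(f)\|_F\lesssim\|f\|B^{\alpha+1}\sqrt J.
\end{equation}

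Let $Y^\star$ be an $\arma(p,q)$ noise model with gain $g$, and let $d^\star=\psi_{Y^\star}-\psi_X$. By \eqref{eq:invert}, $(a*d^\star)(k)=-\hat g(k)$ for $k\ge1$. The sequence $\hat g$ is the autocovariance of an ordinary ARMA process, so $\hat g(k)=\sum_i\theta_i\hat g(k-i)$ for $k>q$. Every row of $(\hat g(k+l))_{k,l\ge1}$ after the first $p+q$ is therefore a combination of earlier rows. It follows that $\rank A(d^\star)\le p+q$. In case (b), $\hat g$ vanishes beyond $q$, and $A(d^\star)=0$.

\emph{Step 2: a test functional.} The Rudin--Shapiro signs $r_0,\ldots,r_{2B-1}\in\{\pm1\}$ satisfy $|\sum_kr_ke^{ik\omega}|\le2\sqrt B$ for all $\omega$ \citep{rudin59}. By Parseval's identity and the Cauchy--Schwarz inequality, the Hankel matrix $Q=(r_{b+b'})_{0\le b,b'<B}$ has operator norm at most $2\sqrt B$. For signs $\sigma_\lambda$ to be chosen later, let $D$ be block diagonal with blocks $\sigma_\lambda Q$, and set $\mathcal L(f)=\tr\{DA(f)\}$. By \eqref{eq:frob},
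\begin{equation}\label{eq:L}
  |\mathcal L(f)|\le2\sqrt B\sqrt{\rank A(f)}\,\|A(f)\|_F\lesssim JB^{\alpha+2}\|f\|\sqrt{\frac{\rank A(f)}{JB}}.
\end{equation}
Put $z_\lambda=\sum_{b,b'}r_{b+b'}\,u_{\lambda,b}*u_{\lambda,b'}$ and $y_\lambda(k)=z_\lambda(|k|)$. Then
\begin{equation}\label{eq:L2}
  \mathcal L(f)=\frac12\sum_\lambda\sigma_\lambda\lambda\sum_ky_\lambda(k)(a*f)(k).
\end{equation}
The sequence $z_\lambda$ is supported in $[2B\lambda,6B\lambda]$, and $|z_\lambda|\le4B/\lambda$. Its transform satisfies
\[
  |\tilde z_\lambda(\omega)|=|P(\lambda\omega)|\,|\tilde u_\lambda(\omega)|^2,\qquad P(\omega)=\sum_{b,b'}r_{b+b'}e^{i(b+b')\omega}.
\]
The bound on $Q$ gives $|P|\le2B^{3/2}$, and hence
\begin{equation}\label{eq:ysup}
  |\tilde y_\lambda(\omega)|\lesssim B^{3/2}\min\{1,(\lambda|\omega|)^{-4}\},\qquad|\omega|\le\pi.
\end{equation}

The polynomial $P$ has fewer than $2B$ coefficients, whose absolute values sum to $B^2$. Their squares thus sum to at least $B^3/2$. Since $|\tilde u_\lambda|\ge4/\pi^2$ on $|\omega|\le\pi/\lambda$,
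\[
  \int_{-\pi}^\pi\tilde y_\lambda^2\ud\omega=2\int_{-\pi}^\pi|\tilde z_\lambda|^2\ud\omega\gtrsim B^3/\lambda.
\]
By \eqref{eq:ysup}, for a small constant $c$ the interval $|\omega|\le c/\lambda$ carries at most half of the integral on the left. Outside this interval $v\gtrsim\lambda^{-1-\alpha}$, so
\begin{equation}\label{eq:energy}
  \int_{-\pi}^\pi v\,\tilde y_\lambda^2\ud\omega\gtrsim B^3\lambda^{-2-\alpha}.
\end{equation}

\emph{Step 3: the target.} Define
\[
  d=\delta B^{\alpha-1}\sum_{\lambda\in\mathcal S}\sigma_\lambda\lambda^{1+\alpha}y_\lambda.
\]
Each $k$ lies in at most two of the intervals $[2B\lambda,6B\lambda]$. Hence $\|d\|\lesssim\delta$, and $d(k)=0$ for $|k|>6BH$. By \eqref{eq:ysup},
\[
  |v\tilde d|\lesssim\delta B^{\alpha+1/2}\sum_\lambda(\lambda|\omega|)^{1+\alpha}\min\{1,(\lambda|\omega|)^{-4}\}\lesssim c_0.
\]
For small $c_0$, the continuous function $1-v\tilde d$ therefore takes values in $[\frac12,\frac32]$. Let $Y$ be a Gaussian process with $\mu_Y=(1-v\tilde d)\mu_X$. As $d(0)=0$,
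\[
  \psi_Y(n)=n^\alpha-\frac1\pi\int_0^\pi(1-\cos n\omega)\,\tilde d(\omega)\ud\omega=n^\alpha+d(n).
\]
Since $\delta\le c_0(BH)^{-s}$, we have $|d(n)|/n^\alpha\lesssim c_0n^{-s}$ for all $n\ge1$. Thus $Y\in\mathcal Y(s,L)$ for small $c_0$, whatever the signs.

By \eqref{eq:L2} and Parseval's identity,
\[
  \mathcal L(d)=\frac{\delta B^{\alpha-1}}{4\pi}\sum_{\lambda,\lambda'}\sigma_\lambda\sigma_{\lambda'}\,\lambda(\lambda')^{1+\alpha}\int_{-\pi}^\pi v\,\tilde y_\lambda\tilde y_{\lambda'}\ud\omega.
\]
Averaging over all choices of signs leaves only the terms with $\lambda=\lambda'$. By \eqref{eq:energy}, some choice gives $\mathcal L(d)\gtrsim\delta JB^{\alpha+2}$, and we fix that choice.

\emph{Step 4: separation.} Let $e=\|d^\star-d\|$. Since $\psi_Y\le\frac32\psi_X$, we have $\err(Y^\star,Y)\ge\frac23e$. We may assume that $e\le\delta$, in which case $\|d^\star\|\lesssim\delta$. Applying \eqref{eq:L} to both terms of $\mathcal L(d)=\mathcal L(d-d^\star)+\mathcal L(d^\star)$ yields
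\[
  \delta\lesssim e+\delta\sqrt{\frac{\rank A(d^\star)}{JB}}.
\]
The square root is at most $C_0^{-1/2}$ in case (a), and is zero in case (b). For large $C_0$ we conclude that $e\gtrsim\delta$.
\end{proof}

Three applications of Lemma~\ref{lem:lower} complete the proof of Theorem~\ref{thm:rates}.
\begin{enumerate}
\item Take $B=1$ and $\mathcal S=\{H\}$ with $m<H\le2m$. Case (b) gives $\mathcal E_{\ma}(m)\gtrsim m^{-s}$.
\item If $s\ge\alpha+\frac12$, take $\mathcal S=\{1\}$, and let $B$ be the least power of two with $B\ge C_0m$. Case (a) gives $\mathcal E_{\arma}(m)\gtrsim m^{-s}$.
\item If $s<\alpha+\frac12$, fix $\beta>0$ with $(1+\beta)s<\alpha+\frac12$. Take $J=\lceil\beta\log_2m\rceil$ and $\mathcal S=\{1,2,\ldots,2^{J-1}\}$, and let $B$ be the least power of two with $JB\ge C_0m$. Then $B\asymp m/\log m$ and $(BH)^{-s}\gtrsim m^{-(1+\beta)s}\gtrsim B^{-\alpha-1/2}$. Case (a) gives $\mathcal E_{\arma}(m)\gtrsim(\log m/m)^{\alpha+1/2}$. \qed
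\end{enumerate}

\begin{thebibliography}{12}

\bibitem[Brockwell and Davis(1991)]{brockwell91}
Brockwell, P.J. and Davis, R.A. (1991).
\emph{Time Series: Theory and Methods}. Springer-Verlag, New York.

\bibitem[Dao et~al.(2017)]{dao17}
Dao, T., De Sa, C., and R\'e, C. (2017).
``Gaussian quadrature for kernel features.'' arXiv:1709.02605.

\bibitem[Deligiannidis and Utev(2013)]{deligiannidis13}
Deligiannidis, G. and Utev, S. (2013).
``Variance of partial sums of stationary sequences.''
\emph{The Annals of Probability}, 41(5): 3606--3616.

\bibitem[DeVore and Temlyakov(1995)]{devore95}
DeVore, R.A. and Temlyakov, V.N. (1995).
``Nonlinear approximation by trigonometric sums.''
\emph{Journal of Fourier Analysis and Applications}, 2(1): 29--48.

\bibitem[Furset et~al.(2026)]{furset26}
Furset, S.K., Fuglstad, G.-A., and Jakobsen, E.R. (2026).
``ARMA approximation of a non-separable spatio-temporal model with fractional smoothnesses in space and time.'' arXiv:2604.26535.

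\bibitem[Ling et~al.(2019)]{ling19}
Ling, Y., Lysy, M., Seim, I., Newby, J.M., Hill, D.B., Cribb, J., and Forest, M.G. (2019).
``Measurement error correction in particle tracking microrheology.'' arXiv:1911.06451.
Journal version: \emph{The Annals of Applied Statistics}, 16(3): 1747--1773, 2022.
Statements and numbering are cited from the arXiv version.

\bibitem[Lovett and Meka(2015)]{lovett15}
Lovett, S. and Meka, R. (2015).
``Constructive discrepancy minimization by walking on the edges.''
\emph{SIAM Journal on Computing}, 44(5): 1573--1582. Numbering as in arXiv:1203.5747.

\bibitem[Malykhin(2020)]{malykhin20}
Malykhin, Y. (2020).
``Matrix and tensor rigidity and $L_p$-approximation.'' arXiv:2010.14801.

\bibitem[Reis and Rothvoss(2020)]{reis20}
Reis, V. and Rothvoss, T. (2020).
``Linear size sparsifier and the geometry of the operator norm ball.''
In \emph{Proceedings of the ACM-SIAM Symposium on Discrete Algorithms}. arXiv:1907.02145.

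\bibitem[Rudin(1959)]{rudin59}
Rudin, W. (1959).
``Some theorems on Fourier coefficients.''
\emph{Proceedings of the American Mathematical Society}, 10(6): 855--859.

\bibitem[Savin and Doyle(2005)]{savin05}
Savin, T. and Doyle, P.S. (2005).
``Static and dynamic errors in particle tracking microrheology.''
\emph{Biophysical Journal}, 88(1): 623--638.

\bibitem[Spencer(1985)]{spencer85}
Spencer, J. (1985).
``Six standard deviations suffice.''
\emph{Transactions of the American Mathematical Society}, 289(2): 679--706.

\end{thebibliography}

\end{document}
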